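# Joint AP Probing and Scheduling with General Rates: The Computational Price of Near-Optimal Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A client may adaptively probe $K$ of $N$ links with independent random rates before it picks one link to use. A greedy rule is optimal for Bernoulli rates. We study rates with $m$ levels and give an algorithm that finds an $\varepsilon$-optimal policy in time $\exp(\tilde O(m^8/\varepsilon^2))\,\mathrm{poly}(N)$. This yields a singly exponential approximation scheme for adaptive ProbeMax, for which earlier schemes are at least doubly exponential. We prove that no fully polynomial scheme exists unless P = NP, and that under the Exponential Time Hypothesis the exponent 2 is optimal, whatever polynomial replaces $m^8$. Under the randomized form of that hypothesis, the best regret of a polynomial-time learner with $(\log T)^{o(1)}$ rate levels is therefore $T/(\log T)^{1/2\pm o(1)}$.

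## I. Introduction

In a dense millimeter-wave WLAN, a client has time to measure only a few access points (APs) before it transmits. Xu, Zhang, Pathak and Zheng [1] modeled this as a contextual bandit with probing (CBwP). For Bernoulli rates, they found the optimal offline policy and an efficient learner that competes with it. For general rates, they formulated the offline problem as a Markov decision process (MDP) of exponential size.

Real links support many rates, so one wants to know whether an efficient algorithm can still compete with the optimal policy. The offline problem is essentially *adaptive ProbeMax*, a basic problem of stochastic optimization. It has approximation schemes [3], [4], but their dependence on $1/\varepsilon$ is at least doubly exponential. Segev and Singla [4] asked whether it has a fully polynomial scheme (FPTAS).

We prove three results.

- **Algorithm (Theorem 1).** With $m$ rate levels, an $\varepsilon$-optimal policy can be found in time $\exp(\tilde O(m^8/\varepsilon^2))\,\mathrm{poly}(N)$.
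- **Hardness (Theorem 2).** There is no FPTAS unless P = NP. Under the Exponential Time Hypothesis (ETH), time $\exp(\mathrm{poly}(m)/\varepsilon^{2-\eta})\,\mathrm{poly}(N)$ is impossible for every $\eta>0$.
- **Learning (Theorem 3).** With few rate levels, polynomial-time learners can attain regret about $T/\sqrt{\log T}$. Under randomized ETH, they cannot improve the exponent of $\log T$.

Both bounds have the same source. A large group of probed links affects later decisions only through statistics that a sample of about $1/\varepsilon^2$ links can estimate. Conversely, later decisions can detect a discrepancy of $\sqrt n$ among $n$ probed links.

The bounds match when $m=\varepsilon^{-o(1)}$. For unrestricted distributions, we place the exponent of $1/\varepsilon$ between 2 and 10 and do not determine it.

## II. Related Work

Non-adaptive ProbeMax is NP-hard [6], and non-adaptive policies approximate the adaptive optimum within a constant factor [7]. Liu [8] recently studied the non-adaptive problem under other constraints. Fu, Li and Xu [3] gave the first approximation scheme for the adaptive problem, using the block policies of Bhalgat, Goel and Khanna [5]. Segev and Singla [4] improved the running time to $f(\varepsilon)\,\mathrm{poly}(N)$. Both schemes guess data at every node of an exponentially large decision tree. We also use block policies, but we enumerate one branch at a time.

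On the learning side, [2] extends [1] to general rates. For monotone stochastic problems, regret of order $\sqrt T$ is attainable relative to the guarantee of an offline oracle [9]–[11]. Theorem 3 shows that efficient learners cannot obtain such bounds against the true optimum. Guan [12] considers the weaker benchmark of the best single arm.

We borrow three further ideas. Lemma 3 uses the exponential-moment argument of Golowich, Rakhlin and Shamir for neural networks [13]. Lemma 4 uses merge-and-reduce [15]. Our reduction turns many small violations into discrepancy of order $\sqrt n$, as in the work of Charikar, Newman and Nikolov [16].

## III. System Model and Problem Formulation

### A. Contextual Bandits with Probing

Let $A$ be a set of $N$ arms (APs). In round $t$, an exogenous context $x_t$ is revealed. Each arm $a$ draws an independent reward $X_a$ with distribution function $F_a(\cdot\mid x_t)$. Rewards lie in known levels $0=v_0<v_1<\dots<v_m\le1$.

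The decision maker adaptively probes at most $K<N$ arms and then plays any arm. Let $G_\pi(x)$ be the expected reward of policy $\pi$ and $G^\star(x)$ its maximum. The regret is
$$R(T)=\sum_{t=1}^T\big(G^\star(x_t)-G_{\pi_t}(x_t)\big).$$
We assume $|F_a(v\mid x)-F_a(v\mid x')|\le\mathcal D(x,x')$ for a metric $\mathcal D$. For Bernoulli rewards, this is the Lipschitz condition of [1].

### B. Offline Problem as an MDP

Fix a context, and suppose the distributions are known. Let $V(i,Z,k)$ be the optimal value when the best observed reward is $v_i$, the unprobed arms are $Z$, and at most $k$ probes remain. Thus $G^\star=V(0,A,K)$.

Stopping pays $\max\{v_i,\max_{a\in Z}\mathbb EX_a\}$. In adaptive ProbeMax, it pays $v_i$. Our proofs apply to both versions.

Fix $\varepsilon\le1/8$. It suffices to achieve additive error $O(\varepsilon)$.

**Lemma 1.** *(a) A policy with $K'\ge K$ probes can be converted to one with $K$ probes that keeps a fraction $K/K'$ of its value.*

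*(b) For $j\ge1$, round $\Pr(X_a=v_j)$ down to a power of $1-\varepsilon$, or to zero if it is below $\varepsilon/(Km)$. Move the removed mass to reward 0. Then $G^\star$ falls by at most $3\varepsilon$, and a policy for the rounded instance can be run on the original without loss.*

*Proof.* (a) Perform the probes at a uniformly random set of $K$ of the $K'$ positions, and simulate the others. A winning probe is real with probability $K/K'$, and unprobed arms remain unprobed.

(b) Couple the rewards so that each rounded reward is $X_a$ or $0$. Either instance can then simulate the other. A level rounded to zero appears in $K$ probes with probability at most $\varepsilon$. Any other winning observation is erased with probability at most $\varepsilon$. Each mean falls by at most $2\varepsilon$. ∎

In the rest of this section and in Section IV, we use the rounded instance. Arms with the same distribution have the same *type* and are interchangeable. The number $\Theta$ of types satisfies $\log\Theta=\tilde O(m)$. Here $\tilde O$ hides powers of $\log(m/\varepsilon)$ and, until Theorem 1, powers of $\log\log N$.

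### C. Exchanging Small Arms

For a sufficiently large constant $C_0$, set
$$\gamma=\varepsilon/m^2,\qquad L=C_0\ln(m/\varepsilon),\qquad \delta=\gamma^2/L^2,\qquad H=\lceil8L/\delta\rceil.$$
Fix a level $i$. The *feature vector* of arm $a$ has coordinates
$$\phi_a(0)=1/K,\qquad \phi_a(l)=\ln\frac{F_a(v_l)}{F_a(v_{l-1})}\quad(i<l\le m).$$
Its *size* is $s_a=\|\phi_a\|_1=1/K-\ln F_a(v_i)$. The arm is *small* if $s_a\le\delta$ and *large* otherwise. We use features only for small arms, and only approximations of them need to be computed.

**Tapes.** For each $l>i$, take an independent rate-one Poisson process on an interval of length $\phi_a(l)$. The highest level containing a point, or level $i$ if there is none, has the law of $\max(v_i,X_a)$.

After probing $a$, we can therefore sample these intervals conditionally on the observation and append them to *tapes*, one per level. We can simulate another arm $b$ by reading the next $\phi_b(l)$ units of each tape. If a tape is too short, we extend it by a privately sampled piece.

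Provided our decisions ignore the unread parts, simulated arms have their correct independent laws. The simulated maximum exceeds the real one only if a private piece contains a point. This has probability at most the expected total private length.

**Test functions.** Define classes of functions of $\phi$ by $\mathcal Y_0=\{0\}$ and
$$\mathcal Y_{h+1}=\Big\{\max(g,0):\ g\in\operatorname{conv}\big(\mathcal Y_h\cup\{\pm\phi(l)\}_l\big)\Big\}.$$
These functions are positively homogeneous and bounded by $\|\phi\|_1$. The class $\mathcal Y_H$ contains every coordinate. For sets of small arms, put
$$\|W-W'\|=\sup_{g\in\mathcal Y_H}\Big|\sum_{a\in W}g(\phi_a)-\sum_{a\in W'}g(\phi_a)\Big|.$$
The next lemma shows that this distance controls the optimal value.

**Lemma 2.** *Let $j\ge i$. Let $W,W'$ be sets of small arms disjoint from $Z$, each of total size at most $4L$. If $\|W-W'\|\le2\gamma$, then*
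$$V(j,Z\cup W',k+5\gamma K)\ge V(j,Z\cup W,k)-O(m\gamma).$$

*Proof.* Take an optimal deterministic policy $\pi$ for the right side. A small arm has mean at most $v_i+\delta$. At a loss of $\delta$, we may therefore assume that $\pi$ never plays an unprobed arm of $W$.

Divide its run into $H$ epochs. Epoch $t$ starts when the total size probed from $W$ first reaches $(t-1)\delta$, or when $\pi$ stops. Each epoch uses size at most $2\delta$ from $W$. Let $\mathcal F_t$ be the history at the start of epoch $t$.

If $a\in W$ is probed in epoch $t$, set $\tau_a=t+1\le H$. If it is never probed, set $\tau_a=H+1$. These are stopping times. Define $C_l(t)=\sum_{a\in W:\tau_a\le t}\phi_a(l)$.

We seek randomized stopping times for the arms $b\in W'$. Describe them by $\mathcal F_t$-measurable variables $p_b(t)\ge0$ with $\sum_{t\le H}p_b(t)\le1$, and put $\bar C_l(t)=\sum_b\phi_b(l)\sum_{s\le t}p_b(s)$. Consider the finite linear program
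$$\min\ \sum_{l>i}\mathbb E\max_{t\le H}\big(C_l(t)-\bar C_l(t)\big)_+\quad\text{s.t.}\quad \bar C_0(H)\le C_0(H)+4\gamma\ \text{ on every run}.\tag{1}$$
We claim that its value is at most $4m\gamma$.

By duality, the value is the maximum, over run-dependent multipliers $\alpha_0,\alpha_l(t)\ge0$ with $\sum_t\alpha_l(t)\le1$, of
$$\min_p\ \mathbb E\Big[\sum_{l>i,\,t}\alpha_l(t)\big(C_l(t)-\bar C_l(t)\big)+\alpha_0\big(\bar C_0(H)-C_0(H)-4\gamma\big)\Big].\tag{2}$$
Fix the multipliers. Set $f_{H+1}=0$ and, for $t\le H$,
$$f_t(\phi)=\sum_{l>i}\mathbb E\Big[\sum_{s\ge t}\alpha_l(s)\,\Big|\,\mathcal F_t\Big]\phi(l)-\mathbb E[\alpha_0\mid\mathcal F_t]\,\phi(0).$$
Let $U(\phi)=\max_\tau\mathbb Ef_\tau(\phi)$, the maximum being over stopping times. An arm $a\in W$ contributes $\mathbb Ef_{\tau_a}(\phi_a)\le U(\phi_a)$ to (2). At the minimum, an arm $b\in W'$ contributes $-U(\phi_b)$. So (2) is at most
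$$\sum_{a\in W}U(\phi_a)-\sum_{b\in W'}U(\phi_b)-4\gamma\,\mathbb E\alpha_0.\tag{3}$$

The optimal stopping recursion gives $U=f_1+Y_1$, where $Y_{H+1}=0$ and
$$Y_t=\big(D_t+\mathbb E[Y_{t+1}\mid\mathcal F_t]\big)_+,\qquad D_t=\mathbb E[f_{t+1}-f_t\mid\mathcal F_t].$$
Let $|D_t|$ be the sum of the absolute coefficients of the linear function $D_t$, and let $B_t=\mathbb E[\sum_{s\ge t}|D_s|\mid\mathcal F_t]$. Backward induction shows that $Y_t\in B_t\,\mathcal Y_{H+1-t}$.

For $l>i$, the coefficient of $\phi(l)$ in $f_t$ is a supermartingale in $[0,1]$. The coefficient of $\phi(0)$ is a martingale until the last step. Hence $B_1\le m+\mathbb E\alpha_0$, and the same bound holds for $|f_1|$. Thus (3) is at most $2(m+\mathbb E\alpha_0)\cdot2\gamma-4\gamma\,\mathbb E\alpha_0=4m\gamma$, proving the claim.

Now give each $b\in W'$ an independent uniform threshold in $[0,1]$. Probe $b$ at the start of the first epoch $t$ at which $\sum_{s\le t}p_b(s)$ reaches its threshold. Condition on the run of $\pi$. By Hoeffding's inequality, the resulting feature sums are all within $\gamma$ of $\bar C_l(t)$, except with probability $2(m+1)He^{-L/2}\le\gamma/L$.

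Run $\pi$ by probing arms of $Z$ directly and simulating arms of $W$ from tapes fed by $W'$. By (1), the expected private length is $O(m\gamma)$. Outside the exceptional event, we use at most $5\gamma K$ extra probes. If this budget would be exceeded, we stop. ∎

A *placement* is a finite measure on pairs (small type, block index in $[H]$). Putting arm $a$ in a block contributes mass $s_a$. The distance between placements is
$$d(\omega,\omega')=\max_{b\le H}\ \sup_{g\in\mathcal Y_H}\Big|\int\mathbf 1\{\text{block}\le b\}\,g\big(\phi/\|\phi\|_1\big)\,d(\omega-\omega')\Big|.$$

**Lemma 3.** *Let $0<\rho<1$. For some $M=O(\rho^{-2}\log(mH))$, every placement of mass $s$ is within distance $\rho s$ of one with $M$ atoms of mass $s/M$. The distance between placements with $O(M)$ atoms and mass at most $s$ can be computed within $\rho s$ in time $(mH/\rho)^{O(M)}$.*

*Proof.* Fix at most $M$ normalized feature vectors $z_k$ and independent random signs $\sigma_k$. Put $S_h=\sup_{g\in\mathcal Y_h}\sum_k\sigma_kg(z_k)$.

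The contraction inequality [14, Eq. (4.20)] states that applying a 1-Lipschitz map fixing zero to each coordinate cannot increase the expectation of a convex increasing function of such a supremum. Taking a convex hull does not change the supremum. Therefore, for $\theta>0$,
$$\mathbb Ee^{\theta S_{h+1}}\le\mathbb Ee^{\theta S_h}+2(m+1)e^{\theta^2M/2}.$$
Sum over $h$, the $H$ prefixes and both signs, and optimize $\theta$. By symmetrization, $M$ independent samples from the placement have expected distance $O(s\sqrt{\log(mH)/M})$ from it.

To compute a distance, restrict $\mathcal Y_h$ to the $O(M)$ atoms and approximate this restriction on a grid of mesh $\rho/(4H)$. Linear programming finds the grid points near the next convex hull, and we take their positive parts. Neither operation expands errors in the maximum norm. Each layer therefore adds at most one mesh width of error. ∎

## IV. The Probing Algorithm

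### A. Algorithm Description

A *plan* at level $i$ is a sequence of $H$ disjoint blocks of available arms. Each block is either one large arm or a possibly empty set of small arms. The *skeleton* of a plan records the types and positions of its large arms. Its small arms form a placement. Write $P_b$ for the union of its first $b$ blocks.

Arrange the small types as the leaves of a balanced binary tree with $\ell=O(\log\Theta)$ layers. Set $\rho=\gamma/(30L\ell)$, and take $M\ge1/\rho$ from Lemma 3. A *sketch* is either zero or a placement with $M$ equal atoms whose total mass is a power of $1+\rho$.

For each skeleton, we build candidate plans using three rules.

- **Reduction rule:** Replace a placement with at most $2M$ atoms and mass $s$ by a sketch within distance $4\rho s$ and with mass in $[s/(1+\rho),s]$. By Lemma 3, a fixed exhaustive search finds one.
- **Leaf rule:** For each type and each available count $c$, split $c$ arms into consecutive runs of length $\lceil c/M\rceil$, the last possibly shorter. Try every assignment of runs to the small blocks, and reduce the resulting placement.
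- **Merging rule:** At an internal node, add every pair of sketches from its two children and reduce the sum.

At every node, we discard sketches of mass above $2L$. For each remaining sketch, we keep one actual assignment of arms that produces it. The assignments kept at the root are the candidate plans.

**Algorithm 1:** $\mathrm{Solve}(i,Z,k)$

1. Build the candidate plans from $Z$ at level $i$. Keep those with at most $k$ arms.
2. For each plan, each $b\le H$ and each $j>i$, call $\mathrm{Solve}(j,Z\setminus P_b,k-|P_b|)$.
3. Evaluate the following policy for each plan. Probe its blocks in order. After a block that raises the level, switch to the policy from step 2. If the level never rises, stop and play.
4. Return the best policy and its value.

### B. Theoretical Analysis

**Lemma 4.** *There are $\exp(\tilde O(m^7/\varepsilon^2))$ candidates, and they can be listed in this time multiplied by $\mathrm{poly}(N)$. For every plan whose placement has mass at most $2L$, some candidate with the same skeleton has a placement of mass at most $4L$ within distance $\gamma$.*

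*Proof.* We have $H=\tilde O(m^4/\varepsilon^2)$ and $M=\tilde O(m^6/\varepsilon^2)$. There are at most $(\Theta+1)^H$ skeletons and $(\Theta H)^M\cdot O(\log(KL)/\rho)$ relevant sketches. This gives the bounds on size and time.

Consider a placement of mass $s\le2L$. Split the arms of each type, in order, into the runs of the leaf rule. Move each run to the block of its first arm. This changes the placement by distance at most $s/M\le\rho s$.

Applying the rules to this assignment produces a root sketch. The stored assignment for that sketch is feasible, since different subtrees use disjoint types. Its mass $s'$ is at most $(1+\rho)^\ell s\le2s$. Each assignment is within $4\rho\ell$ times its own mass of the common sketch. The total distance is thus at most $\rho s+4\rho\ell(s+s')\le\gamma$. ∎

**Lemma 5.** *If $k\ge0$ and $k+8(m-i)\gamma K\le k'\le2K$, then $\mathrm{Solve}(i,Z,k')$ has value at least $V(i,Z,k)-O((m-i)m\gamma)$.*

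*Proof.* We use downward induction on $i$. The case $i=m$ is immediate.

List the probes made by an optimal policy for $(i,Z,k)$ while its level remains $i$. Cut the list just after the sum of $-\ln F_a(v_i)$ reaches $L$. This loses at most $e^{-L}\le\gamma$.

The list has at most $(L+2)/\delta+1$ large arms, and its small arms have total size at most $2L$. Group consecutive small arms greedily into blocks of size at most $2\delta$. This gives a plan with prefixes $P_b$. Let $P'_b$ be the prefixes of the candidate from Lemma 4.

We construct a policy with budget $k+7\gamma K$. Start each tape with a private piece of length $\gamma$. Probe the candidate's blocks, and after block $b$ simulate block $b$ of the original plan. Large arms are observed directly. The tapes never run short, because the prefix sums differ by at most $\gamma$ in each coordinate. If a private piece contains a point, which has probability at most $m\gamma$, we just finish the candidate plan.

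Otherwise, suppose the simulated level first rises to $j$ in block $b$, after probing a set $Q$. The real level is then at least $j$. The sets $Q$ and $P'_b$ have the same large arms, and their small parts are within $\gamma+2\delta\le2\gamma$. In particular, $|P'_b|\le|Q|+2\gamma K$. By Lemma 2, continuing optimally earns at least
$$V(j,Z\setminus Q,k-|Q|)-O(m\gamma).$$
If the simulated level never rises, the same large arms remain unprobed, so stopping loses at most $\delta$.

This policy has value at least $V(i,Z,k)-O(m\gamma)$, and it follows the candidate as long as its real level is $i$. Switching to an optimal continuation after the first block that raises the real level can only improve it. Finally, replace these continuations by the recursive calls and apply the induction hypothesis. ∎

**Theorem 1.** *For CBwP and adaptive ProbeMax, one can approximate $G^\star$ within $\varepsilon$ and construct a policy of value at least $G^\star-\varepsilon$ in deterministic time*
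$$\exp\big(m^8\varepsilon^{-2}\,\mathrm{polylog}(m/\varepsilon)\big)\cdot\mathrm{poly}(\text{input size}).$$
*For arbitrary finitely supported rewards in $[0,1]$, the exponential factor is $\exp(\varepsilon^{-10}\,\mathrm{polylog}(1/\varepsilon))$.*

*Proof.* Run $\mathrm{Solve}(0,A,K+8m\gamma K)$ and apply Lemma 1. The total loss is $O(\varepsilon+m^2\gamma)=O(\varepsilon)$.

The recursion has depth at most $m+1$, so Lemma 4 gives the factor $\exp(\tilde O(m^8/\varepsilon^2))$. The powers of $\log\log N$ are absorbed using $z(\log\log N)^c\le z(2\log z)^c+O_c(\log N)$. For arbitrary rewards, first round down to multiples of $\varepsilon$. ∎

**Remark 1.** A standard truncation also gives a multiplicative $(1-\varepsilon)$-approximation for adaptive ProbeMax with nonnegative rewards, with time factor $\exp(\mathrm{poly}(1/\varepsilon))$.

Take a constant-factor estimate $G$ of the optimum [7]. Put $\tau=G/\varepsilon$ and $r_a=\mathbb E[X_a\mathbf 1\{X_a>\tau\}]/\tau$. Any $K$ arms exceed $\tau$ with probability $O(\varepsilon)$, and hence have $\sum r_a=O(\varepsilon)$. Replace $X_a$ by $\tau$ with probability $r_a$, and otherwise by $X_a$ conditioned on $X_a\le\tau$.

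In both instances, a policy's value is within $O(\varepsilon G)$ of $\mathbb E[\max X_a+\tau\sum r_a]$, taken over its probes under the conditioned laws. Divide rewards by $\tau$ and apply Theorem 1 with accuracy $\varepsilon^2$.

## V. A Matching Lower Bound

We now show that the exponent 2 is necessary. The parameters in this section are unrelated to those of Sections III-C and IV.

In the hard instance, a policy first selects $n$ arms that encode a truth assignment. Subsequent increases in the best observed reward select a random test of that assignment. Failing the test leaves the policy about $\sqrt n$ useful arms short at the end of its budget.

### A. Assignments and Tests

We use the following form of the PCP theorem [17], [18]. A 3-CNF formula with $s$ clauses can be mapped in polynomial time to one with $s\,\mathrm{polylog}\,s$ clauses and boundedly many occurrences per variable. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses.

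Fix an integer $J\ge30$. Implied constants may depend on $J$, and $s$ is large.

**Lemma 6.** *There is an absolute constant $r\ge2$ for which we can construct the following in polynomial time. There are $16n$ objects, where $n=d^J=s\,\mathrm{polylog}\,s$ and $d$ is a power of two. At least $n$ objects are marked real. Each object has an address in $[d]^J$ in each of $r$ coordinates, and each address occurs 16 times in each coordinate. Moreover:*

1. *If the formula is satisfiable, some $n$ real objects hit every address exactly once in every coordinate.*
2. *Otherwise, for any $n$ real objects, some coordinate has $\Omega(n)$ addresses that are not hit exactly once.*

*Proof.* Pad the variable–clause incidence graph to an $(r-1)$-regular bipartite multigraph on $n$ vertices. Split it into $r-1$ perfect matchings.

A real object is a vertex with a 0/1 labeling of its edges. Added edges must have label 0. A variable must label its original edges equally, and a clause must use a satisfying labeling.

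In coordinate $r$, the address is the vertex. In coordinate $c<r$, let $e$ be the vertex's edge in matching $c$, with label $b$. The address is $(e,b)$ for a left vertex and $(e,1-b)$ for a right vertex. Each coordinate has $n$ addresses, each used at most 14 times. Add dummy objects to bring every count to 16.

A satisfying assignment gives the first property. Conversely, if both ends of $e$ have a unique selected object, both addresses of $e$ are hit exactly when their labels agree. Read an assignment from the uniquely selected objects. Each wrongly hit address then spoils $O(1)$ clauses, which gives the second property. ∎

Next we define a multiset $\mathcal H$ of balanced functions $h:[d]\to\{\pm1\}$. Identify $[d]$ with $\mathbb F_d$. Choose $w\ne0$ and pair each $z$ with $z+w$. Give the members of each pair opposite signs, 4-wise independently across pairs, using one bit of a random cubic polynomial. Finally, choose a global sign. Then $|\mathcal H|\le2d^5$, and $\mathcal H$ consists of pairs $h,-h$.

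**Lemma 7.** *For $f:[d]^J\to\mathbb R$ and independent uniform $h_1,\dots,h_J\in\mathcal H$,*
$$\mathbb E\Big|\sum_zf(z)\prod_{i=1}^J\frac{1-h_i(z_i)}2\Big|\ge48^{-J/2}\|f\|_2.$$

*Proof.* Let $u\in\mathbb R^d$, and let $u^\circ$ be $u$ minus its mean. Conditional on $w$, the variance of $\langle u,h\rangle$ is at most $2\|u^\circ\|_2^2$. Its average over $w$ is $\frac d{d-1}\|u^\circ\|_2^2$. By 4-wise independence, the fourth moment is at most $12\|u^\circ\|_2^4$.

For $\xi=(1-h)/2$, sign symmetry now gives
$$\mathbb E\langle u,\xi\rangle^2\ge\tfrac14\|u\|_2^2,\qquad \mathbb E\langle u,\xi\rangle^4\le12\big(\mathbb E\langle u,\xi\rangle^2\big)^2.$$
Both inequalities tensorize, the second by Minkowski's inequality. Hölder's inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ finishes the proof. ∎

### B. The Arms

**Levels.** Let $D=\lceil10\log_2n\rceil$. A *window* consists of $D+4$ consecutive nodes of the grid $\{k/M:0\le k\le M\}$. We choose $M$ so that the nodes below $1/2$ form exactly the following regions, in increasing order:

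- the root region, consisting of nodes $0$ and $1$;
- a test region $(c,i)$ for each $i\in[J]$ and $c\in[r]$, ordered first by $i$;
- a final region.

Each test region and the final region have one window for each $h\in\mathcal H$, with the windows of $h$ and $-h$ adjacent. Thus $M=\Theta(|\mathcal H|D)$. Put
$$U=nM,\qquad K=(rJ+1)U+16n-2^{-J}\cdot15n,$$
$$\Lambda=10^{-6},\qquad p=\frac{\Lambda}{KM},\qquad q=\frac p{10^4},\qquad\beta=\frac qM.$$

**Offsets.** The *default* arm has probability $p$ at each positive node and is otherwise zero. Let $\kappa(y)$ be its probability of exceeding $y$. We specify other arms by their gain functions:
$$\mathbb E(X_a-y)_+=\mathbb E(X_{\rm default}-y)_++\beta\Delta_a(y).$$
The offset $\Delta_a$ is linear between nodes and vanishes at 1. Probabilities are changes in the slope of the gain, so $|\Delta_a|\le1000$ leaves probability at least $0.6p$ at every positive node.

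| Arm | Copies | Root region | Test regions | Final region | Nodes in $[1/2,1)$ |
|---|---|---|---|---|---|
| default | $K$ | $0$ | $0$ | $0$ | $0$ |
| object | one per object | $1$ if real, else $-1$ | $1$ | $-1$ | $200$ |
| root clock | $U$ | $2$ | $-2$ | $2$ | $100$ |
| clock $(c,i)$ | $U$ each | $-2$ | $2$ on $(c,i)$, else $-2$ | $2$ | $100$ |
| spare | $K-U-n$ | $2$ | $-2$ | $-2$ | $0$ |

For each $0<k<M$, there are also $K$ *sink* arms with offset $300$ at node $k$ and $-1000$ at all other nodes below the top. Default and sink arms never run out. We make two modifications to the other arms.

**Blocking objects.** Let $I+\mathsf Q$ be the transition matrix of the running maximum on positive nodes when each node uses its own sink. Let $v$ be the vector of node values. The expected maximum after $t\le K$ probes is
$$(I+\mathsf Q)^tv=\sum_l\binom tl\mathsf Q^lv.\tag{4}$$
Since $\|\mathsf Q\|_\infty\le4\Lambda/K$, the terms with $l>D$ total at most $2^{-D}$.

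In each window, choose a nonzero offset $u$ supported on the $D+2$ interior nodes, such that the probability change it induces is orthogonal to $v,\mathsf Qv,\dots,\mathsf Q^Dv$. This is possible because there are only $D+1$ linear conditions. Normalize so that $\|u\|_\infty=1$ and $u=-1$ at some node $k$.

Add the level $y=(k+\frac14)/M$, called the window's *state*. Then $u(y)\le-1/2$.

An object is *blocked* at the state $(c,i,h)$ if $h$ equals $-1$ on the $i$-th digit of its address in coordinate $c$. For each such state, add $4u$ to the object's offset. Its offset at that state is then at most $-1$.

**Making clocks jump.** The root clock targets all states in the regions $(c,1)$. Clock $(c,i)$ targets the states of region $(c,i+1)$, or of the final region if $i=J$.

For each target $(k+\frac14)/M$, move probability $3q/4$ from node $k$ and $q/4$ from node $k+1$ to the target. This lowers the clock's offset by $3/16$ at the target and leaves it unchanged at all nodes.

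Level 0 is the *root*. We call the root and the window states *live*, and the positive nodes *dead*. There are at most $2M$ levels, and the instance has polynomial size.

Every arm is positive with probability at most $2\Lambda/K$. The option of playing an unprobed arm therefore changes $G^\star$ by at most $1/K$, and we ignore it until Theorem 2.

### C. Theoretical Analysis

Let $W_t(y)$ be the optimal value from level $y$ with $t$ probes, using only default and sink arms. Interpolate linearly between levels, and let $S_t$ be the slope of $W_t$.

For any supply of arms, the optimal value is a maximum of functions $y\mapsto\mathbb E\max(y,Y)$, where $Y$ is the best reward that a policy finds. It is therefore convex, with slopes in $[1-2\Lambda,1]$. For any such function $V$, and $f=\beta(\Delta_b-\Delta_a)$, integration by parts gives
$$\mathbb EV(y\vee X_b)-\mathbb EV(y\vee X_a)=-\int_y^1f'V'=f(y)\pm4\Lambda\|f\|_\infty.\tag{5}$$
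The error term is at most $\beta/100$.

Call an arm *usable* at a live state if its offset there is nonnegative. Define its *reward*, when $t$ further probes remain, by
$$\rho_a(y,t)=-\beta\int_y^1\Delta_a'(z)S_t(z)\,dz.\tag{6}$$
In (6) and Lemma 9, object offsets are taken without the blocking terms. All usable objects thus have the same reward.

**Lemma 8.** *Consider the game that starts at the root, permits only usable arms, pays the rewards (6), and ends on reaching a dead level or exhausting the budget. Its optimal value $\psi$ satisfies $G^\star=W_K(0)+\psi\pm O(2^{-D})$.*

*Proof.* At a dead level below 1, its own sink has an offset larger than that of every other type by at least 1. At a live state, the default has this advantage over every unusable arm. Using an unlimited arm also preserves the remaining supply. By (5), an optimal policy uses only sinks at dead levels and only usable arms at live states. Sinks never lead to live states.

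Telescope $W_t$ along this policy. Steps at dead levels contribute zero. At a live state the default is optimal for $W$, so a step contributes (6), plus the effect of the blocking terms.

A usable object has no blocking term in the current window. Blocking terms in lower windows have no effect. Those in higher windows contribute $O(pM2^{-D})$ in total, by (4). None of them changes transitions between live states. Summing over $K$ steps proves the lemma. ∎

At the root or a test state $y$, every usable arm leaves $y$ with the same probability $\kappa(y)$. Only clocks lead to other live states.

**Lemma 9.** *The following hold for usable arms.*

*(a) $|\rho_a(y,t)-\beta\Delta_a(y)|\le\beta/100$ and $|\rho_a(y,t+1)-\rho_a(y,t)|\le\beta/(100K)$.*

*(b) Rank objects above clocks, and clocks above spare and default arms. At the root or a test state, put $I_a=\rho_a(y,t+1)-(1-\kappa(y))\rho_a(y,t)$. If $b$ ranks above $a$, then $I_b-I_a\ge20\beta\Lambda/K$.*

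*Proof.* The first bound is (5). Also by (5),
$$W_{t+1}(y)=W_t(y)+\int_y^1\kappa S_t+O(\beta)$$
at every level. Levels are at least $1/(4M)$ apart, so
$$S_{t+1}(z)=(1-\kappa(z))S_t(z)+O(p).\tag{7}$$
The offsets in (6) have total variation $O(|\mathcal H|)$. The error in (7) therefore contributes $O(\beta p|\mathcal H|)=O(\beta/(KD))$ to (6).

The supremum of $\kappa S_t$ and its total variation sum to at most $3\Lambda/K$. Since $|\Delta_a|\le200$, integration by parts proves the second bound in (a).

For (b), put $E(z)=(\kappa(y)-\kappa(z))S_t(z)$. Equations (6) and (7) give
$$I_a=\beta\int_{(y,1)}\Delta_a\,dE+O(\beta/(KD)).$$
The function $E$ is nondecreasing. Its total increase is at most $\Lambda/K$, and at least $\Lambda/(3K)$ occurs at nodes in $[1/2,1)$. We have $\Delta_b-\Delta_a\ge100$ at those nodes and $\Delta_b-\Delta_a\ge-5$ at all other levels. This proves (b). ∎

All rewards lie in $[0,3\beta]$, so the value of the game from any position is at most $3\beta K$. Two stability bounds follow.

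- Changing the budget by one changes the value by at most $3\beta$. To see this, shift the policy by one step and use Lemma 9(a).
- Removing one arm changes the value by at most $3\beta$. Replacing that arm by a default loses its reward and changes the transitions among live states with probability at most $2\Lambda/K$.

**Lemma 10.** *An optimal policy has the following form for as long as its state does not change. At the root, it probes $n$ real objects, then all root clocks, then all spare arms. At a test state in region $(c,i)$, it probes all remaining unblocked objects, then all clocks $(c,i)$, then defaults.*

*Proof.* Consider the list of arms probed while the state is unchanged. Suppose a listed arm has a smaller offset at this state than an unlisted usable arm. Replacing it gains at least $0.9\beta$ in expected reward. The list causes a jump to a live state with probability at most $\Lambda$. By the stability bounds, the loss in continuation values is less than $20\Lambda\beta$. Thus the list consists of the arms with the largest offsets.

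At the root, these are the arms stated. At each subsequent test state, the choice of $K$ leaves enough time for all objects and all of that region's clocks.

Now suppose $a$ immediately precedes a higher-ranked arm $b$. Conditional on reaching these two probes, swapping them gains $I_b-I_a\ge20\beta\Lambda/K$ in reward. A clock's jump moves by one step, which changes continuation values by $O(\beta q|\mathcal H|)=O(\beta/(KD))$. Nothing later in the list changes. The swap is a strict improvement, so the list is sorted by rank. ∎

Apart from play in the final region, the only decision left is the set $B$ of $n$ objects used at the root. Let $\psi(B)$ be the resulting value.

For a coordinate $c$ and a path $R=(h_1,\dots,h_J)$, define
$$e_i=\#\{\text{objects outside }B\text{ blocked at the first }i\text{ states of }R\}-2^{-i}\cdot15n.$$

**Lemma 11.** *There is a polynomial-time computable number $\psi^\ast$, independent of $B$, such that*
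$$\psi(B)\le\psi^\ast-\Omega(\beta D^{-J-1})\sum_{c=1}^r\mathbb E_R|e_J|,$$
*where $R$ is uniform. If all $e_i$ vanish for all $c$ and $R$, then $\psi(B)=\psi^\ast$.*

*Proof.* Fix $c$ and $R$. Let $y_0=0,y_1,\dots,y_J$ be its states, and put $\kappa_i=\kappa(y_i)$. The policy probes $n_0=n$ objects at the root and
$$n_i=2^{-i}\cdot15n+e_{i-1}-e_i$$
objects at $y_i$, where $e_0=0$.

Suppose that it leaves $y_l$ on its $u_l$-th clock, with $u_l\in[U]$. The probability of entering $y_i$ with these waiting times, and the budget then remaining, are
$$q^i\prod_{l<i}(1-\kappa_l)^{n_l+u_l-1},\qquad t_i=K-\sum_{l<i}(n_l+u_l).\tag{8}$$
This also holds for each final state, with $i=J+1$. For $i\le J$, the expected reward collected at $y_i$ is
$$\sum_{t=t_i-n_i}^{t_i-1}(1-\kappa_i)^{t_i-1-t}\rho_{\rm object}(y_i,t)+\sum_{t=t_i-n_i-U}^{t_i-n_i-1}(1-\kappa_i)^{t_i-1-t}\rho_{\rm clock}(y_i,t).\tag{9}$$

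*The final region.* Here only clocks and defaults are usable. By the definition of $K$, the remaining budget equals the number of remaining clocks plus $e_J$. Let $\Phi(e_J)$ be the continuation value, for a given final state and given waiting times.

For $e<0$, one more probe allows one more clock, so Lemma 9(a) gives $\Phi(e+1)-\Phi(e)\ge1.7\beta$. For $e\ge0$, a policy with the larger budget must eventually use a default or reach a dead level. Skipping its first default shows that $\Phi(e+1)-\Phi(e)\le\beta/100$. Hence
$$\Phi(e)\le\Phi(0)+\beta e-\tfrac12\beta|e|.\tag{10}$$
By (8), each pair of a path and a final state is reached with probability at least $(qU)^{J+1}/2$. Since $qU|\mathcal H|=\Theta(1/D)$, the last term of (10) costs
$$\Omega(\beta D^{-J-1})\,\mathbb E_R|e_J|.\tag{11}$$

*The remaining terms.* The reward collected at the root does not depend on $B$. Write all other terms for coordinate $c$ as $\mathbb E_RG_R(e_1,\dots,e_J)$, using $\Phi(0)+\beta e_J$ for the final value. Define $\psi^\ast$ as the root reward plus $\sum_c\mathbb E_RG_R(0)$. Dynamic programming computes it, since there are constantly many clock types.

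The function $G_R$ is a nonnegative combination, of total weight $O(1)$, of products of two factors.

- The first factor is the survival product in (8). It is $O(1)$, with first differences $O(1/K)$ and second differences $O(1/K^2)$ in the variables $e_i$.
- The second factor is (9) or $\Phi(0)+\beta e_J$. It is $O(\beta K)$. Each summation endpoint in (9) depends on a single $e_i$, and we use signed sums if endpoints cross. A first difference consists of endpoint terms and $O(1/K)$ times the sum. So first differences are $O(\beta)$, and by Lemma 9(a), second differences are $O(\beta/K)$.

Since $|e_i|\le15n=O(K/M)$, we obtain
$$G_R(e)-G_R(0)=\sum_iw_i(R)e_i+O(\beta/M)\sum_i|e_i|,\tag{12}$$
where $w_i(R)$ is the first difference at zero.

Replace any of the functions $h_l$ by their negatives. The rewards (6) do not change, because the relevant offsets are constant on each region. The value $\Phi(0)$ does not change either. Each $\kappa_l$ changes by $O(pD)$, because the two windows are adjacent. Consequently $w_i(R)$ changes by $O(\beta D/M)$.

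Every object is blocked at the first $i$ states for exactly one choice of their $i$ signs. So $e_i$ averages to zero over these sign changes. Also, $e_i$ is the sum of $e_J$ over the last $J-i$ signs, which gives $\mathbb E_R|e_i|\le2^J\mathbb E_R|e_J|$.

The expectation of (12) is therefore $O(\beta D/M)\,\mathbb E_R|e_J|$. This is negligible compared with (11), because $M\ge n^{1/J}$ and $D=O(\log n)$. ∎

**Theorem 2.** *The following hold for offline CBwP and adaptive ProbeMax.*

*(a) Unless P = NP, $G^\star$ cannot be approximated within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. In particular, there is no FPTAS.*

*(b) Assume ETH. For any $c,\eta,\eta'>0$, $G^\star$ cannot be approximated within $\varepsilon$ in time $\exp(O(m^c\varepsilon^{-2+\eta}))\cdot\mathrm{poly}(\text{input size})$, even when $m\le\varepsilon^{-\eta'}$.*

*Proof.* If the formula is satisfiable, take $B$ from Lemma 6. Each address occurs 15 times outside $B$. The functions in $\mathcal H$ are balanced, so all $e_i$ vanish and $\psi=\psi^\ast$.

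Otherwise, fix any $B$ and a coordinate with $\Omega(n)$ wrongly hit addresses. Let $f(z)$ be one minus the number of objects of $B$ with address $z$. Then $e_J$ is the sum in Lemma 7, and $\|f\|_2=\Omega(\sqrt n)$. Lemma 11 gives
$$\psi\le\psi^\ast-\Omega(\beta\sqrt n\,D^{-J-1}).$$

We have $\beta=\Theta(1/(KM^2))$, $K=\Theta(nM)$ and $M=n^{5/J+o(1)}$. For $J\ge30$, this gap dominates both $2^{-D}$ and the effect $1/K$ of playing an unprobed arm. By Lemma 8, comparing $G^\star$ with $W_K(0)+\psi^\ast$ decides satisfiability, with parameters
$$\varepsilon^{-1}=n^{1/2+15/J+o(1)},\qquad m\le n^{5/J+o(1)}.$$
This proves (a).

For sufficiently large $J$, we have $m\le\varepsilon^{-\eta'}$ and $m^c\varepsilon^{-2+\eta}\le n^{1-\Omega(1)}$. The algorithm in (b) would then decide 3-SAT with $s$ clauses in time $2^{o(s)}$, which ETH excludes [19]. ∎

Under the randomized versions of these assumptions, the same bounds hold for running an $\varepsilon$-optimal policy, since simulation estimates its value.

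## VI. Regret of Polynomial-Time Learners

Call a learner *efficient* if its total running time is polynomial in $N$ and $T$. Suppose we are given a partition of the contexts into $\mathcal N$ cells of diameter at most $1/((K+1)\log T)$. For locations in a bounded region of fixed dimension, $\mathcal N=\mathrm{poly}(K,\log T)$.

**Theorem 3.** *(a) There is an efficient learner with*
$$\mathbb ER(T)\le\frac{m^4\,T\,(\log\log T)^{O(1)}}{\sqrt{\log T}}+\mathcal N\,\mathrm{poly}(N,\log T).$$
*For arbitrary rewards in $[0,1]$, the first term can be replaced by $T(\log\log T)^{O(1)}/(\log T)^{1/10}$.*

*(b) Assume randomized ETH, and fix $\eta>0$. No efficient learner guarantees*
$$\mathbb ER(T)\le\frac{T}{(\log T)^{1/2+\eta}}+\mathrm{poly}(N)\,T^{1-\eta},$$
*even with one context and $m\le(\log T)^\eta$.*

*Proof.* (a) Set $\varepsilon=m^4(\log\log T)^C/\sqrt{\log T}$ for a sufficiently large constant $C$. The claim is trivial if $\varepsilon>1/8$. Otherwise, the algorithm of Theorem 1 runs in time $\mathrm{poly}(N,T)$.

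In each cell, use the first visits to collect $O(K^2m^2\varepsilon^{-2}\log(NT))$ samples of every arm. Then use the policy of Theorem 1 for the empirical distributions.

By Hoeffding's inequality and the Lipschitz condition, with probability at least $1-1/T$ these distributions are all within $O(\varepsilon/K)$ in total variation of the true ones throughout their cells. A policy touches at most $K+1$ arms, so its value changes by $O(\varepsilon)$. Each round after sampling therefore has regret $O(\varepsilon)$.

For arbitrary rewards, round observations down to multiples of $\varepsilon$ and use the second bound of Theorem 1.

(b) Take an instance from Theorem 2, for which $N=\mathrm{poly}(1/\varepsilon)$. Simulate the learner for $T$ rounds, where $(\log T)^{1/2+\eta}=8/\varepsilon$. For large $J$, we have $m\le(\log T)^\eta$.

The learner's expected average reward is within $\varepsilon/4$ of $G^\star$. Averaging $O(\varepsilon^{-2})$ independent runs estimates $G^\star$ within $\varepsilon$ with probability at least $2/3$. The total time is $\exp(O(\varepsilon^{-2/(1+2\eta)}))$, which contradicts randomized ETH by the reduction of Theorem 2. ∎

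## VII. Conclusion

Joint probing and scheduling with general rates has a singly exponential approximation scheme and, unless P = NP, no fully polynomial one. With few rate levels, our bounds determine the exponent of $1/\varepsilon$ in the offline running time and the exponent of $\log T$ in the regret of efficient learners, under ETH and its randomized form.

Two regimes remain open. For unrestricted distributions, the offline exponent lies between 2 and 10. For a fixed number of levels, it is at most 2, and our lower bound does not apply.

## References

[1] T. Xu, D. Zhang, P. H. Pathak, and Z. Zheng, "Joint AP probing and scheduling: A contextual bandit approach," arXiv:2108.03297, 2021.

[2] T. Xu, D. Zhang, and Z. Zheng, "Online learning for adaptive probing and scheduling in dense WLANs," *INFOCOM*, 2023.

[3] H. Fu, J. Li, and P. Xu, "A PTAS for a class of stochastic dynamic programs," *ICALP*, 2018.

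[4] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," *EC*, 2021; arXiv:2007.13121.

[5] A. Bhalgat, A. Goel, and S. Khanna, "Improved approximation results for stochastic knapsack problems," *SODA*, 2011.

[6] W. Chen et al., "Combinatorial multi-armed bandit with general reward functions," *NIPS*, 2016.

[7] A. Asadpour and H. Nazerzadeh, "Maximizing stochastic monotone submodular functions," *Management Science*, 2016.

[8] Y. Liu, "A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints," arXiv:2609.03685, 2026.

[9] A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo, "Semi-bandit learning for monotone stochastic optimization," arXiv:2312.15427.

[10] Z. Zhuo and V. Nagarajan, "Near-optimal regret for semi-bandit learning of monotone stochastic problems," arXiv:2610.24446, 2026.

[11] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

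[12] Y. Guan, "Bandits with probing: Optimal coverage and the role of feedback," arXiv:2609.15248, 2026.

[13] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," *COLT*, 2018.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] B. Chazelle and J. Matoušek, "On linear-time deterministic algorithms for optimization problems in fixed dimension," *J. Algorithms*, 1996.

[16] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," *SODA*, 2011.

[17] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[18] C. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.
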